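# A $p$-adic Prony Method for Sparse Orthogonal Polynomial Expansions with Rational Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Prony method of Peter and Plonka reconstructs an $M$-sparse Jacobi or Laguerre expansion from $2M$ derivative values at a singular point of the differential equation. At other points it takes $4M-1$ values. We ask for which other nodes the count $2M$ survives. We treat Jacobi and Laguerre polynomials with rational parameters and Hermite polynomials, and we assume rational coefficients and exact data. For each $M$, we show that $2M$ derivative values suffice at all but finitely many rational points. At every rational point outside an explicit finite set independent of $M$, $2M+\mathcal O(\log M)$ values suffice. Moreover, $2M$ function values without any derivatives suffice for a set of rational node configurations that is dense in $\mathbb R^{2M}$ and independent of the degree and the coefficients. The number $2M$ is minimal. The algorithm is deterministic and uses a prime attached to the nodes. Its bit complexity is polynomial in $M$, the degree, and the lengths of the coefficients and nodes.

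**Key words:** Prony method, sparse interpolation, classical orthogonal polynomials, $p$-adic lifting, rational zeros.

**Mathematics Subject Classification:** 41A05, 33C45, 68W30, 11S80

## 1 Introduction

A polynomial of high degree with a short expansion in a known basis has few parameters, and one would like to find them from equally few samples. Consider an $M$-sparse expansion

$$f=\sum_{n\in J}c_nQ_n,\qquad |J|\le M, \tag{1.1}$$

into eigenfunctions $Q_n$ of a linear operator $\mathcal A$ with distinct eigenvalues $\lambda_n$. Let $F$ be a linear functional that annihilates none of the $Q_n$, and call $y_k:=F(\mathcal A^kf)$ the moments of $f$. If the monic **Prony polynomial** $P(z)=\sum_{k=0}^Mq_kz^k$ vanishes at $\lambda_n$ for all $n\in J$, then

$$\sum_{k=0}^Mq_k\,y_{k+m}=\sum_{n\in J}c_nF(Q_n)\,\lambda_n^mP(\lambda_n)=0,\qquad m\ge0. \tag{1.2}$$

The equations with $m<M$ form a Hankel system, and through it $y_0,\dots,y_{2M-1}$ determine $f$. This is the generalized Prony method of Peter and Plonka [12], which has a precursor in [7].

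For classical orthogonal polynomials, $\mathcal A$ is a second order differential operator and $Ff=f(x_0)$. The $2M$ moments then involve the $4M-1$ values $f(x_0),\dots,f^{(4M-2)}(x_0)$. If $x_0$ is a zero of the leading coefficient of $\mathcal A$, they involve only $2M$ values, see [12, Section 4] and [13]. Jacobi polynomials have two such singular points, Laguerre polynomials have one, and Hermite polynomials have none. We ask: *for which other nodes can $f$ be computed from $2M$ samples?*

Reconstruction from $\mathcal O(M)$ derivative values in Sturm–Liouville bases was considered already by Werther [20]. Using several functionals in the manner of Stampfer and Plonka [18], one can lower $4M-1$ to $3M$, provided that the Wronskian of the active polynomials does not vanish at $x_0$. Exact algorithms with $2M$ function values are known for monomials [3], and for the Pochhammer and Chebyshev bases [9, 8]. For Legendre and other Jacobi expansions there are methods based on asymptotic formulas [15] or on random sampling [16, 6], in which the sampling depends on a degree bound. We know of no earlier polynomial-time algorithm that finds sparse Legendre expansions from $2M$ function values at nodes depending on $M$ alone.

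Our answer is arithmetic. It is enough that the nodes are *congruent* to a singular point modulo a suitable prime $p$, however far from it they lie on the real line. The samples are then $p$-adic perturbations of the moments, and the perturbation can be removed digit by digit.

By a *classical family* we mean the Jacobi or Laguerre polynomials with rational parameters greater than $-1$, or the Hermite polynomials. A *scheme* is a list of $s$ rational nodes, where a node listed $k$ times supplies the values of $f,f',\dots,f^{(k-1)}$. We say that a scheme **recovers $M$-sparse expansions** if our algorithm computes every $f$ in (1.1) with rational $c_n$ from the exact samples in polynomial time. This means that the number of bit operations is bounded by a polynomial, depending only on the family, in $s$, $\deg f$, and the bit lengths of the $c_n$, the nodes and $p$. The prime $p$ is supplied with the scheme. No bounds for $\deg f$ or the $c_n$ are supplied. The usual normalizations of $Q_n$ differ by rational factors of polynomial length, so we may use any of them.

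For every classical family we prove the following.

- For each $M$, the first $2M$ derivative values at $x_0$ recover $M$-sparse expansions for all but finitely many $x_0\in\mathbb Q$. For rational $x_0$ outside an explicit finite set independent of $M$, the first $2M+\mathcal O(\log M)$ values do so (Theorem 4.1).
- The $2M$-tuples of distinct rational nodes that recover $M$-sparse expansions are dense in $\mathbb R^{2M}$. No scheme with fewer samples does so (Corollary 3.6).
- Any $CM$ integer nodes recover $M$-sparse expansions, where $C$ depends only on the family (Corollary 5.2).

We also show that a nonzero $K$-term Legendre expansion has $\mathcal O(K^2)$ rational zeros, whatever its degree. All results concern exact data, and we make no claim about real noise.

The closest earlier algorithm is the Newton–Hensel lifting for sparse monomial sums by Avendaño, Krick and Pacetti [2]. It needs a Jacobian that is invertible modulo $p$, so the prime must suit the unknown polynomial. We lift the moments rather than the parameters, which needs no such condition. Lifting followed by rational reconstruction is familiar from Dixon's method for linear systems [4]. Our valuation estimates follow the pattern of the $p$-adic zero bounds for exponential sums and lacunary polynomials by van der Poorten [14], Lenstra [10], and Avendaño and Krick [1].

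Section 2 develops the method for general operators. Section 3 applies it to function values, and Section 4 to derivative values at one point. Section 5 treats nodes that are not congruent to a singular point.

## 2 Prony's method with $p$-adically perturbed functionals

Fix a prime $p$, and let $v$ be the $p$-adic valuation, with $v(0)=\infty$. Let $V$ be a vector space over $\mathbb Q$ with a basis $\{Q_n:n\in I\}$, and let $\mathcal AQ_n=\lambda_nQ_n$ with $\lambda_n\in\mathbb Z$.

We allow several linear functionals $F_\epsilon:V\to\mathbb Q$, $\epsilon=0,\dots,\rho-1$, and put $I_\epsilon:=\{n:F_\epsilon Q_n\ne0\}$. We assume that the sets $I_\epsilon$ cover $I$ and that $n\mapsto\lambda_n$ is injective on each of them. An expansion $f=\sum_{n\in J}c_nQ_n$ has *type* $\mathbf M=(M_\epsilon)$ if $|J\cap I_\epsilon|\le M_\epsilon$ for all $\epsilon$. We write

$$y_{\epsilon,k}:=F_\epsilon(\mathcal A^kf),\qquad w(f):=\min_{\epsilon,\;k\ge0}v(y_{\epsilon,k}).$$

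The minimum exists because the eigenvalues are integers. By the Vandermonde determinant, $w(f)=\infty$ only for $f=0$.

A functional $E:V\to\mathbb Q_p$ is called **integral** if

$$E=\sum_{\epsilon}\sum_{k\ge0}e_{\epsilon,k}\,F_\epsilon\mathcal A^k,\qquad e_{\epsilon,k}\in\mathbb Z_p,\quad v(e_{\epsilon,k})\to\infty .$$

Then $v(Ef)\ge w(f)$. If the $E_i$ are integral and $a_i\to0$ in $\mathbb Z_p$, then $\sum_ia_iE_i$ is integral.

A family of functionals $G_{\epsilon,m}:V\to\mathbb Q$, $0\le m<K_\epsilon$, is **admissible** of length $\mathbf K=(K_\epsilon)$ if

$$G_{\epsilon,m}=F_\epsilon\mathcal A^m+pE_{\epsilon,m}\qquad\text{with integral }E_{\epsilon,m}. \tag{2.1}$$

We will often obtain (2.1) with $N_m(\mathcal A)$ in place of $\mathcal A^m$, where $N_m\in\mathbb Z[z]$ is monic of degree $m$. A unitriangular integer transformation then gives an admissible family.

Modulo $p^\ell$, the Hankel system may have many solutions. The following standard fact on linear recurrences, cf. [11, 17], shows that the choice among them does not matter.

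**Lemma 2.1** *Let $(y_k)_{k\ge0}$ be a sequence in a commutative ring that satisfies a monic linear recurrence of order $M$. If $\sum_{k=0}^M\tilde q_ky_{k+m}=0$ holds for $0\le m<M$, then it holds for all $m\ge0$.*

**Proof.** The sequence $u_m:=\sum_k\tilde q_ky_{k+m}$ satisfies the same monic recurrence as $(y_k)$, and its first $M$ terms vanish. ∎

**Theorem 2.2** *Let $(G_{\epsilon,m})$ be admissible of length $\mathbf K$.*

(i) *If $f$ has type $\mathbf K$, then $\min_{\epsilon,m}v(G_{\epsilon,m}f)=w(f)$. In particular, the values $G_{\epsilon,m}f$ all vanish only if $f=0$.*

(ii) *Let $\mathbf K=2\mathbf M$, let $f$ have type $\mathbf M$, and let $w(f)\ge0$. Then the values $G_{\epsilon,m}f$ modulo $p^r$ determine the moments $y_{\epsilon,m}$, $m<2M_\epsilon$, modulo $p^r$. These are found by solving $r-1$ Hankel systems for each $\epsilon$.*

**Proof.** 1. By (1.2), the sequence $(y_{\epsilon,k})_k$ satisfies a monic recurrence of order $K_\epsilon$ with integer coefficients. Hence the minimum $w(f)$ is attained at a pair $(\epsilon,m)$ with $m<K_\epsilon$, unless $f=0$. Since $v(pE_{\epsilon,m}f)\ge w(f)+1$, assertion (i) follows from (2.1).

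2. In (ii), all moments lie in $\mathbb Z_p$, and (2.1) gives $y_{\epsilon,m}\equiv G_{\epsilon,m}f \pmod p$. Suppose that the $y_{\epsilon,m}$, $m<2M_\epsilon$, are known modulo $p^\ell$. For each $\epsilon$ consider the system

$$\sum_{k=0}^{M_\epsilon-1}\tilde q_k\,y_{\epsilon,k+m}\equiv-y_{\epsilon,M_\epsilon+m}\pmod{p^\ell},\qquad 0\le m<M_\epsilon. \tag{2.2}$$

It is solvable, because $f$ has a monic integer Prony polynomial of degree $M_\epsilon$ for $F_\epsilon$. Take any solution. By Lemma 2.1, applied in $\mathbb Z/p^\ell\mathbb Z$, the congruence (2.2) holds for all $m\ge0$. It therefore yields every moment modulo $p^\ell$.

3. Consequently $E_{\epsilon,m}f$ is known modulo $p^\ell$, and

$$y_{\epsilon,m}=G_{\epsilon,m}f-pE_{\epsilon,m}f \tag{2.3}$$

is known modulo $p^{\ell+1}$. Induction on $\ell$ proves (ii). ∎

The proof leads to the following procedure.

**Algorithm 2.3 (Reconstruction from an admissible family)**

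**Input:** $\mathbf M$, a precision $r$, and the data $G_{\epsilon,m}f$, $m<2M_\epsilon$.

1. If all data vanish, return $f=0$. Otherwise let $w$ be their least valuation, and divide them by $p^w$. Their residues modulo $p$ are the initial moments.
2. For $\ell=1,\dots,r-1$, find any solution of (2.2), extend the moments modulo $p^\ell$ by this recurrence, and update them by (2.3).
3. Convert the residues of $y_{\epsilon,m}$, $m<2M_\epsilon$, to fractions by rational reconstruction, and multiply by $p^w$.
4. For each $\epsilon$, apply the method of [12] to these exact moments. The number of terms is the rank of the Hankel matrix.

**Output:** $J$ and $c_n$, $n\in J$.

To estimate the cost, put $M=\max_\epsilon M_\epsilon$, and let $\tau$ bound the bit lengths of $\lambda_n$ and $c_nF_\epsilon Q_n$ for $n\in J$. The moments in step 3 have bit length $\mathcal O(M\tau)$. This remains true after division by $p^w$, since $w$ is the valuation of one of them. A $p$-integral fraction with numerator and denominator bounded by $B$ is found from its residue modulo $p^r>2B^2$ by the Euclidean algorithm [5, Section 5.10]. Hence some $r=\mathcal O(M\tau)$ suffices.

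The systems (2.2) are solved by elimination with pivots of least valuation. Step 4 needs only rational linear algebra and the integer roots of an integer polynomial. In all applications below, $E_{\epsilon,m}$ is built from explicit series whose $k$-th coefficient has valuation at least $k/2-\mathcal O(s+\log k)$. Modulo $p^\ell$ these series have $\mathcal O(s+\ell)$ terms. Thus every step takes polynomial time.

If $\tau$ is unknown, we try $r=2,4,8,\dots$. A run is abandoned when a step fails or a degree $n>r$ appears. A result is accepted when it has type $\mathbf M$ and reproduces the data. Its difference from $f$ then has type $2\mathbf M$ and vanishes by Theorem 2.2(i). So, to prove that a scheme recovers $M$-sparse expansions, it suffices to form such an admissible family from its samples.

## 3 Sparse sums of orthogonal polynomials from $2M$ function values

We write $z^{\underline k}:=z(z-1)\cdots(z-k+1)$. Legendre's formula for $v(\ell!)$ gives

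$$\frac{\ell}{p-1}-\log_p(\ell+1)\le v(\ell!)\le\frac{\ell}{p-1},\qquad \ell\ge0. \tag{3.1}$$

**Lemma 3.1** *Let $\Pi$ be a product of $\ell\ge1$ consecutive terms of an integer arithmetic progression whose difference is prime to $p$. Then $v(\Pi)\ge v(\ell!)$. If the terms are nonzero and of modulus at most $X$, then $v(\Pi)\le v((\ell-1)!)+\lfloor\log_pX\rfloor$.*

**Proof.** The number of terms divisible by $p^j$ lies between $\lfloor\ell/p^j\rfloor$ and $\lfloor(\ell-1)/p^j\rfloor+1$. Under the second hypothesis it is zero for $p^j>X$. Now sum over $j\ge1$. ∎

The next lemma turns samples into perturbed Taylor coefficients.

**Lemma 3.2** *Suppose that each $f\in V$ is a polynomial*

$$f=\sum_{k\ge0}T_k(f)\,\frac{t^k}{D_k}$$

*with integral functionals $T_k$ and nonzero integers $D_k$. Let $t_1,\dots,t_s$ be rational nodes with $v(t_i)\ge\nu$, and let $K\le s$. Assume that*

$$\Delta(m,k):=(k-m)\nu-v(D_k/D_m)>0\qquad\text{for }m<K,\ k\ge s, \tag{3.2}$$

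*and that $\Delta(0,k)\to\infty$. Let $\sum_{m<s}a_m(f)t^m$ be the Hermite interpolation polynomial of $f$ at the nodes. Then $D_ma_m=T_m+pE_m$ with integral $E_m$ for $m<K$.*

**Proof.** Let $\sum_{m<s}R_{k,m}t^m$ be the remainder of $t^k$ on division by $\prod_i(t-t_i)$. For $k<s$ it equals $t^k$. For $k\ge s$, the coefficient $R_{k,m}$ is a homogeneous integer polynomial of degree $k-m$ in the nodes. Hence

$$D_ma_m=T_m+\sum_{k\ge s}\frac{D_m}{D_k}R_{k,m}\,T_k, \tag{3.3}$$

and the coefficient of $T_k$ has valuation at least $\Delta(m,k)$. ∎

### 3.1 Jacobi and Laguerre polynomials

Let $d$ be the least common denominator of the parameters. We use the notation of Table 1, and $\mathcal A$ is $-d$ times the Sturm–Liouville operator of [12].

| family | $Q_n(x)$ | $t$ | $\lambda_n$ |
|---|---|---|---|
| Jacobi | $P_n^{(\alpha,\beta)}(x)/P_n^{(\alpha,\beta)}(1)$ | $(x-1)/2$ | $dn(n+\alpha+\beta+1)$ |
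| Laguerre | $L_n^{(\alpha)}(x)/L_n^{(\alpha)}(0)$ | $-x$ | $dn$ |

**Table 1.** Normalization, local variable and eigenvalues.

The $\lambda_n$ are strictly increasing integers. In both cases the hypergeometric representation [19, (4.21.2), (5.1.6)] reads

$$Q_n=\sum_{k\ge0}N_k(\lambda_n)\frac{t^k}{D_k},\qquad N_k(z):=\prod_{i=0}^{k-1}(z-\lambda_i),\qquad D_k:=\prod_{i=1}^k i\cdot d(i+\alpha).$$

We take $\rho=1$ and let $F$ be evaluation at $t=0$. Then $T_k=FN_k(\mathcal A)$ is integral.

**Theorem 3.3** *Consider Jacobi or Laguerre polynomials with rational parameters, and $s$ rational nodes with $v(t_i)>v(12d)$ for all $i$. The scheme recovers $M$-sparse expansions in each of the following cases:*

(a) *$s\ge4$ and $s\ge2M+\log_2\big(d\,s(s+\alpha)\big)$;*

(b) *$s=2M$ and $p>d(2M+1+|\alpha|)$;*

(c) *$s=2M$ and $v(t_i)\ge\nu_0$ for all $i$, where $\nu_0$ depends only on $M$, $\alpha$ and $d$.*

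**Proof.** By Section 2, it suffices to verify the hypotheses of Lemma 3.2 with $K=2M$.

1. Write $\alpha=a/e$ in lowest terms with $e>0$, so that $d(i+\alpha)=(d/e)(ei+a)$. The numbers $ei+a$, $i\ge1$, are positive. If $p\mid e$ they are prime to $p$, and otherwise Lemma 3.1 applies to them. With (3.1) we obtain for $m<k$

$$v(D_k/D_m)\le(k-m)\Big(v(d)+\frac2{p-1}\Big)+\log_p\big(d\,k(k+\alpha)\big). \tag{3.4}$$

Take $\nu=v(12d)+1$. Then $\nu-v(d)-2/(p-1)$ equals $1$ for $p=2,3$ and is at least $1/2$ for $p\ge5$. Thus $\Delta(0,k)\to\infty$. Since $\log_pX\le\frac12\log_2X$ for $p\ge5$ and $X\ge1$, we have for every $p$

$$\Delta(m,k)>0\qquad\text{whenever}\qquad k-\log_2\big(d\,k(k+\alpha)\big)>m .$$

The expression $k-\log_2(dk(k+\alpha))$ increases for $k\ge4$, because $\frac14+\frac13<\ln2$. This proves (a).

2. In case (b) we have $p\ge5$, $p\nmid d$ and $\nu=1$. For $k\le2M+1$, the number $D_k$ is prime to $p$, so $\Delta(m,k)=k-m>0$.

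Let $k=2M+1+\ell$ with $\ell\ge1$. Then $D_k/D_{2M+1}$ is the product of two progressions of length $\ell$, with differences $1$ and $d$. Their terms are positive and less than $pk/(2M+1)\le p(1+\ell/3)$. From $5^j\ge1+4j$ we get $\lfloor\log_p(1+\ell/3)\rfloor\le\ell/12$. Lemma 3.1 now gives

$$v(D_k)\le2\Big(\frac{\ell-1}4+1+\frac\ell{12}\Big)<\ell+2\le k-m .$$

3. By (3.4), $v(D_k)\le Ck$ with a constant $C$ depending only on $\alpha$ and $d$. For $m<2M\le k$ we have $k-m\ge k/(2M)$. Hence (3.2) holds for every $\nu>2MC$, which proves (c). ∎

For Jacobi polynomials, the reflection $x\mapsto-x$ exchanges $\alpha$ and $\beta$ and gives the corresponding theorem at the point $-1$.

### 3.2 Hermite polynomials and the point at infinity

Hermite polynomials have no finite singular point, so we expand at infinity. The same expansion is useful for Laguerre polynomials. Let now $Q_n$ be $H_n$ or the monic Laguerre polynomial. By [19, (5.5.4), (5.1.6)],

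$$Q_n(x)=(\sigma x)^n\sum_{l\ge0}B_l(n)\frac{u(x)^l}{l!},$$

where

$$\begin{aligned}&\sigma=2,&&u(x)=-(2x)^{-2},&&B_l(n)=n^{\underline{2l}}&&\text{(Hermite)},\\&\sigma=1,&&u(x)=-(dx)^{-1},&&B_l(n)=d^l\,n^{\underline l}\,(n+\alpha)^{\underline l}&&\text{(Laguerre)}.\end{aligned}$$

In both cases $B_l\in\mathbb Z[n]$.

**Lemma 3.4** *Let $x_0\ne0$ be rational with $v(u(x_0))>1/(p-1)$. Put $\lambda_n=n$ and $FQ_n=(\sigma x_0)^n$. Then the functionals $T_k(f):=x_0^kf^{(k)}(x_0)$ satisfy $T_k=F\mathcal A^{\underline k}+pE_k$ with integral $E_k$. In particular, $f(x_0),\dots,f^{(2M-1)}(x_0)$ recover $M$-sparse expansions.*

**Proof.** Termwise differentiation gives

$$T_k(Q_n)=FQ_n\Big(n^{\underline k}+\sum_{l\ge1}\frac{u(x_0)^l}{l!}\,B_l(n)\,(n-\sigma l)^{\underline k}\Big).$$

Since $v(u(x_0))$ is an integer, it exceeds $1/(p-1)$ by at least $1/2$. By (3.1), $v(u(x_0)^l/l!)\ge l/2$, which is positive and tends to infinity. ∎

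**Theorem 3.5** *Let $p>2M+1$, and let $x_0$ be rational with $v(x_0)<0$. Any $2M$ rational nodes $x_i=x_0(1+t_i)$ with $v(t_i)\ge1$ recover $M$-sparse Hermite expansions.*

**Proof.** Lemma 3.4 applies, since $v(u(x_0))\ge2$. We have $f(x_0(1+t))=\sum_kT_k(f)t^k/k!$. Step 2 of the proof of Theorem 3.3, with $d=1$ and $\alpha=0$, establishes (3.2) for $D_k=(k!)^2$, and hence also for $D_k=k!$. By Lemmas 3.2 and 3.4, the functional $m!\,a_m-F\mathcal A^{\underline m}$ is $p$ times an integral functional for $m<2M$. ∎

**Corollary 3.6** *For every classical family and every $M$, the $2M$-tuples of distinct rational nodes that recover $M$-sparse expansions are dense in $\mathbb R^{2M}$. No scheme with fewer than $2M$ samples determines all $M$-sparse expansions with rational coefficients.*

**Proof.** Fix a prime as in Theorem 3.3(b) or Theorem 3.5, and in the latter case put $x_0=1/p$. The rationals $t$ with $v(t)\ge1$ are dense in $\mathbb R$, which gives the first assertion.

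Any $2M-1$ samples vanish on some nonzero rational combination of $Q_0,\dots,Q_{2M-1}$. This combination is the difference of two $M$-sparse expansions. ∎

**Remarks 3.7** 1. For Jacobi polynomials we may take the equispaced nodes

$$x_i=1-\frac{2p\,i}{2Mp+1}\in(-1,1),\qquad i=1,\dots,2M,$$

where $p$ is the least prime allowed in Theorem 3.3(b). They have $\mathcal O(\log M)$ bits each.

2. In Theorem 3.3 we have $FQ_n=1$, so $\tau$ grows only logarithmically with the degree. If $\tau$ is known, Algorithm 2.3 reads $\mathcal O(M\tau)$ $p$-adic digits of each datum, and its remaining cost is polynomial in $\log\deg f$ rather than in $\deg f$.

3. The rank of a rational matrix is the same over $\mathbb Q$ and over $\mathbb C$. Hence each of our schemes also *determines* all $M$-sparse expansions with complex coefficients. Rational coefficients are needed for the algorithm.

4. Since $(1+t)^n=\sum_kn^{\underline k}t^k/k!$, any $2M$ rational nodes congruent to $1$ modulo a prime $p>2M+1$ recover $M$-sparse monomial sums. Uniqueness in this case is known from [1]. The algorithm does not need the good reduction hypothesis of [2].

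**Example 3.8 (A sparse Legendre expansion)** Let $f=P_1+P_5$, $M=2$ and $p=7$. We sample at $x=-13,1,15,29$, that is, at $t=-7,0,7,14$. Interpolation gives

$$(D_ma_m)_{m=0}^3=(2,\,-2852356,\,124320,\,2560320)\equiv(2,32,154,168)\pmod{7^3}.$$

The active eigenvalues $2$ and $30$ coincide modulo $7$, so the Hankel matrix is singular modulo $7$. Table 2 shows the first steps.

| modulus | $(T_0,\dots,T_3)(f)$ | $(y_0,\dots,y_3)$ | a solution of the Hankel system |
|---|---|---|---|
| $7$ | $(2,4,0,0)$ | $(2,4,1,2)$ | $z^2-4$ |
| $7^2$ | $(2,32,7,21)$ | $(2,32,22,9)$ | $z^2-11$ |
| $7^3$ | $(2,32,154,266)$ | $(2,32,218,254)$ | $z^2+3z-157$ |
| exact | $(2,32,840,20160)$ | $(2,32,904,27008)$ | $z^2-32z+60$ |

**Table 2.** Lifting the moments of $P_1+P_5$.

The polynomial $z^2-11$ differs from the Prony polynomial even modulo $7$. It nevertheless predicts $y_4\equiv46$ and $T_4(f)\equiv35$ modulo $7^2$ correctly. Through (3.3), this corrects the datum $168$ to $266$.

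## 4 Derivative values at a single point

We return to the samples $f(x_0),\dots,f^{(s-1)}(x_0)$ used in [12]. Table 3 assigns a finite set $\mathcal E$ to each classical family. Divisors may have either sign.

| family | $\mathcal E$ |
|---|---|
| Jacobi | all $(b-a)/(b+a)$, where $a$ and $b$ divide $12d$ and $a+b\ne0$ |
| Laguerre | all $a/b$, where $a$ divides $12d$ and $b$ divides $2d$ |
| Hermite | $0,\ \pm\frac12,\ \pm1$ |

**Table 3.** Exceptional points.

For Legendre polynomials, the exceptional points in $[-1,1]$ are $0,\pm\frac17,\pm\frac15,\pm\frac13,\pm\frac12,\pm\frac35,\pm\frac57,\pm\frac{11}{13}$.

**Theorem 4.1** *Let a classical family be given.*

(i) *There is a constant $C$ such that, for every $M$ and every $x_0\in\mathbb Q\setminus\mathcal E$, the values $f^{(m)}(x_0)$, $0\le m<2M+C\log(2M)$, recover $M$-sparse expansions.*

(ii) *For every $M$, the values $f^{(m)}(x_0)$, $0\le m<2M$, recover $M$-sparse expansions for all but finitely many $x_0\in\mathbb Q$.*

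**Proof.** For (ii) we will use that an integer of sufficiently large modulus has either a large prime factor or a prime factor of large multiplicity.

1. *Jacobi polynomials.* Write $(1-x_0)/2=a/c$ and $(1+x_0)/2=b/c$ in lowest terms, so that $c=a+b$ and $x_0=(b-a)/(b+a)$. If $x_0\notin\mathcal E$, then $a$ or $b$ does not divide $12d$. After a reflection we may assume that it is $a$. Then $v(a/c)>v(12d)$ for some prime, and Theorem 3.3(a) gives (i). Theorem 3.3(b) or (c) applies as soon as $\max(|a|,|b|)$ is large in terms of $M$ and the parameters. This gives (ii).

2. *Laguerre polynomials.* Write $x_0=a/b$ in lowest terms. If $b\nmid2d$, some prime satisfies $v(b)>v(2d)$. Then $v(u(x_0))\ge1+v(2)$, and Lemma 3.4 shows that $2M$ values suffice. If $b\mid 2d$, we apply Theorem 3.3 to the numerator $a$ as in step 1.

3. *Hermite polynomials.* Put $\xi=2x_0$. If $\xi\notin\mathbb Z$, then $v(u(x_0))\ge2$ for some prime, and Lemma 3.4 applies. Let therefore $\xi\in\mathbb Z$ and $|\xi|\ge3$. Then $\xi$ is divisible by an odd prime or by $4$, so there is a prime with

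$$\delta:=v(\xi)-\frac1{p-1}\ge\frac12 .$$

We separate even and odd degrees. For $n\equiv\epsilon\pmod2$, $\epsilon\in\{0,1\}$, the polynomial $H_n$ is a rational multiple of

$$Q_n(x)=\sum_{i\ge0}(-1)^i\lambda_n^{\underline i}\,\frac{(2x)^{2i+\epsilon}}{(2i+\epsilon)!},\qquad\lambda_n:=\lfloor n/2\rfloor .$$

Let $F_\epsilon Q_n$ be $1$ if $n\equiv\epsilon \pmod 2$ and $0$ otherwise. Then $f=\sum_kT_k(f)(2x)^k/k!$ with $T_{2i+\epsilon}=(-1)^iF_\epsilon\mathcal A^{\underline i}$.

4. Fix a splitting $2M=K_0+K_1$ and an integer $h\ge0$. Put

$$s_\epsilon=K_\epsilon+h,\qquad s=2M+2h,\qquad S=\{2i+\epsilon:\ \epsilon\in\{0,1\},\ 0\le i<s_\epsilon\}.$$

The set $S$ has $s$ elements, all less than $2s$. For $m=2i+\epsilon$ with $i<K_\epsilon$, let $\omega_m(z):=\prod_{j\in S\setminus\{m\}}(z-j)$. The first $s$ derivative values determine

$$\big(\omega_m(x\partial_x)f\big)(x_0)=\sum_k\omega_m(k)\,T_k(f)\,\frac{\xi^k}{k!}.$$

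Hence they determine the value on $f$ of

$$T_m+\sum_{k\notin S}\gamma_{m,k}T_k,\qquad\gamma_{m,k}:=\frac{m!\,\omega_m(k)}{k!\,\omega_m(m)}\,\xi^{k-m}. \tag{4.1}$$

5. We estimate $\gamma_{m,k}$ for $k\notin S$ of parity $\epsilon'$. Put $\Lambda=\log_p(2s)$. By (3.1),

$$v(\xi^{k-m}m!/k!)\ge(k-m)\delta-\Lambda .$$

The set $S\setminus\{m\}$ consists of at most three progressions of difference $2$. For odd $p$, Lemma 3.1 applied to each of them gives $v(\omega_m(k)/\omega_m(m))\ge-3\Lambda$.

For $p=2$, the product $\omega_m(k)$ has at least $s_{\epsilon'}-1$ even factors. After halving, they form at most two runs of consecutive integers. Lemma 3.1 and (3.1) give

$$v(\omega_m(k))\ge2(s_{\epsilon'}-1)-2\Lambda,\qquad v(\omega_m(m))=s_\epsilon-1+v\big(i!\,(s_\epsilon-1-i)!\big)\le2(s_\epsilon-1).$$

Define $W_\epsilon:=(2K_\epsilon+\epsilon)\delta$ for odd $p$, and $W_\epsilon:=(2K_\epsilon+\epsilon)\delta+2s_\epsilon$ for $p=2$. We have $m\le2K_\epsilon+\epsilon-2$, and $k=2K_{\epsilon'}+\epsilon'+2h+2j$ with $j\ge0$. In both cases it follows that

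$$v(\gamma_{m,k})\ge W_{\epsilon'}-W_\epsilon+(2h+2+2j)\delta-4\Lambda .$$

6. Replace each $F_\epsilon$ by $p^{\lfloor W_\epsilon\rfloor}F_\epsilon$, rescale the $T_k$ accordingly, and multiply (4.1) by $p^{\lfloor W_\epsilon\rfloor}$. Suppose that

$$(2h+2)\,\delta\ge4\log_p(4M+4h)+1. \tag{4.2}$$

Then the new coefficient of $T_k$ has valuation greater than $2j\delta$. So the samples yield an admissible family of length $(K_0,K_1)$, and they do so for every splitting of $2M$.

By Theorem 2.2(i), no nonzero expansion with at most $2M$ terms has vanishing samples. We may therefore run Algorithm 2.3 in parallel for the $M+1$ types $(M_0,M_1)$ with $M_0+M_1=M$, and accept the first $M$-sparse result that reproduces all samples.

Since $\delta\ge1/2$, condition (4.2) holds with some $h=\mathcal O(\log(2M))$ independent of $x_0$. This proves (i). It holds with $h=0$ as soon as $p$ or $v(\xi)$ is large in terms of $M$, which proves (ii). ∎

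**Remarks 4.2** 1. Some exceptional points are unavoidable in (i). The monomial $x^{4M-1}$ is a combination of $2M$ odd Legendre or Hermite polynomials, so at least $4M$ derivative values are needed at $x_0=0$. We do not claim that every point of $\mathcal E$ is a true exception.

2. The exceptions in (ii) do depend on $M$. For Legendre polynomials, $P_{2M+1}^{(2M-1)}$ is a multiple of $(4M+1)x^2-1$. Let $a\ge3$ be odd, $M=(a^2-1)/4$ and $x_0=1/a$. Subtracting from $P_{2M+1}$ its Taylor polynomial of degree $2M-2$ at $x_0$ gives an expansion with at most $2M$ terms and a zero of order $2M$. Hence the term $C\log(2M)$ in (i) cannot be dropped, even if $\mathcal E$ is replaced by a larger finite set. We do not know whether it can always be replaced by a constant.

3. By (ii), for fixed $M$ the infinitely many Wronskians $W(Q_{n_1},\dots,Q_{n_{2M}})$, $n_1<\dots<n_{2M}$, have only finitely many rational zeros altogether.

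## 5 Other rational nodes

Function values can also replace derivative values in a residue class that contains no singular point. This holds for differential operators of any order.

**Theorem 5.1** *Let $\mathcal A=\sum_{i=0}^\rho b_i(t)\,\partial_t^i$, $\rho\ge1$, where the $b_i\in\mathbb Q[t]$ have $p$-integral coefficients and $v(b_\rho(0))=0$. Let $Q_n\in\mathbb Q[t]$ be eigenpolynomials with distinct integer eigenvalues. Assume that $s\ge3$ and $s\ge\rho K+2\log_2s$.*

*Then the samples at any $s$ rational nodes with $v(t_i)>v(2)$ yield an admissible family of length $(K,\dots,K)$ for $F_\epsilon f:=f^{(\epsilon)}(0)$, $\epsilon<\rho$. In particular, a nonzero $K$-term expansion has fewer than $s$ rational zeros with $v(t)>v(2)$, counted with multiplicity.*

**Proof.** Let $T_kf=f^{(k)}(0)$ and $D_k=k!$. By the Leibniz rule, $F_\epsilon\mathcal A^m$ equals $b_\rho(0)^mT_{\rho m+\epsilon}$ plus a $p$-integral combination of the $T_k$ with $k<\rho m+\epsilon$. This triangular system is invertible over $\mathbb Z_p$. Hence every $T_k$ is integral, and no $Q_n$ is annihilated by all $F_\epsilon$.

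With $\nu=v(2)+1$, Lemma 3.1 gives $\Delta(m,k)\ge(k-m)/2-\log_2k$. This is positive for $m<\rho K$ and $k\ge s$, because $k-2\log_2k$ increases for $k\ge3$. Lemma 3.2 provides the functionals $T_m+pE_m$ for $m<\rho K$, and the triangular system turns them into an admissible family. The last assertion follows from Theorem 2.2(i). ∎

**Corollary 5.2** *Let a classical family be given, with $d=1$ in the Hermite case, and let $p\nmid6d$. There is a number $s=4pM+\mathcal O(p\log(2M))$ such that any $s$ rational nodes with denominators prime to $p$ recover $M$-sparse expansions. For Legendre polynomials and $p=5$, one can take $s=16M+\mathcal O(\log(2M))$.*

**Proof.** Sort the nodes into residue classes modulo $p$. In the class of a singular point, $2M+\mathcal O(\log(2M))$ nodes suffice by Theorem 3.3(a). In any other class, with representative $x_0\in\{0,\dots,p-1\}$, apply Theorem 5.1 with $t=x-x_0$ and $K=2M$ to $d$ times the Sturm–Liouville operator. There $4M+\mathcal O(\log(2M))$ nodes suffice. By the pigeonhole principle, some class contains enough nodes. For Legendre polynomials and $p=5$ there are two singular classes and three others. ∎

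A Legendre expansion with a single term can have arbitrarily many real zeros. For rational zeros we obtain an analogue of Lenstra's bound for lacunary polynomials [10]. As in [10], we count the possible valuations of a zero, and then the zeros of each valuation.

**Corollary 5.3** *A nonzero Legendre expansion with $K$ terms and complex coefficients has at most $4K^2+\mathcal O(K\log(2K))$ rational zeros, counted with multiplicity. Hence the samples at any $16M^2+\mathcal O(M\log(2M))$ rational nodes determine every $M$-sparse Legendre expansion.*

**Proof.** 1. Apply to the coefficients a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that does not annihilate all of them. This keeps every rational zero with at least its multiplicity, so we may assume that the coefficients are rational.

Take $p=2$ and $t=(x-1)/2$. The reflection $x\mapsto-x$ is $t\mapsto-1-t$, and it maps the set $v(t)=0$ onto the set $v(t)>0$. Thus any bound for the second set also holds for the first. By Theorem 3.3(a) with $M=\lceil K/2\rceil$, there are $\mathcal O(K)$ rational zeros with $v(t)\ge3$.

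2. For $j\le2$, $j\ne0$, the set $v(t)=j$ is the union of the two discs $t=t_0(1+z)$, $v(z)\ge2$, where $t_0=\pm2^j$. In the variable $z$, the Legendre operator with eigenvalues $n(n+1)$ is

$$(1+z)(t_0^{-1}+1+z)\,\partial_z^2+(t_0^{-1}+2+2z)\,\partial_z .$$

It satisfies the hypotheses of Theorem 5.1 if $j<0$, and it does so after multiplication by $t_0$ if $j>0$. Hence there are at most $4K+\mathcal O(\log(2K))$ rational zeros with $v(t)=j$, uniformly in $j$.

3. The monic Legendre polynomials satisfy

$$\hat P_{n+1}=x\hat P_n-\frac{n^2}{4n^2-1}\hat P_{n-1},$$

so their coefficients are $2$-integral. For $v(t)=j\le-2$ we have $v(x)=j+1<0$, and therefore $v(\hat P_n(x))=n(j+1)$. At a zero of $\sum_{n\in J}\hat c_n\hat P_n$, the minimum of the $K$ affine functions $v(\hat c_n)+n(j+1)$ of $j$ must be attained twice. This happens for at most $K-1$ values of $j$.

Adding the contributions of these values, of $j=-1,1,2$, of $v(t)\ge3$ and of $v(t)=0$ proves the bound. The second assertion is the case $K=2M$. ∎
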